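# Vertex connected detachments of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $r$-detachment of a graph is obtained by replacing each vertex $v$ by $r(v)$ pieces and sharing out the edges at $v$ among them. Nash-Williams characterised the graphs with a $k$-edge-connected $r$-detachment, and Jackson and Jordán those with a 2-connected one.

We solve the problem for $k$-vertex-connectivity, for every $k$. We give necessary and sufficient conditions, and an algorithm which is polynomial even when $k$ is part of the input. The pieces of each vertex can always be given degrees that differ by at most one. If arbitrary degrees are prescribed and $k$ is part of the input, the problem becomes NP-complete. As an application, vertex connectivity augmentation with an arbitrary target is polynomially solvable for graphs with a bounded number of twin classes.

## 1 Introduction

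Let $G=(V,E)$ be a graph, possibly with loops and parallel edges, and let $r$ assign a positive integer to each vertex. An *$r$-detachment* of $G$ is obtained by replacing each vertex $v$ by $r(v)$ vertices, called its *pieces*, and each edge $uv$ by an edge from a piece of $u$ to a piece of $v$. A graph is *$k$-connected* if it has more than $k$ vertices and no vertex cut of size less than $k$. We ask when $G$ has a $k$-connected $r$-detachment. In other words, we want to build a $k$-connected graph from vertex classes of given sizes, with a given number of edges inside each class and between each two classes.

Nash-Williams [17] answered the corresponding question for $k$-edge-connectivity, with and without prescribed degrees. His theory has been extended to digraphs and to other edge-connectivity requirements [3, 6, 13]. Jackson and Jordán [11] solved his problem on 2-connected detachments. They used this result in the last case of their min-max theorem for vertex connectivity augmentation [12]. They left the case $k\ge3$ open, and we know of no earlier characterisation for any such $k$.

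In this paper we give a characterisation and a polynomial algorithm for all $k$. By contrast, the augmentation problem has been solved for fixed $k$ [12] and for increasing the connectivity by one [18], but its complexity in general is open, and we do not settle it. A major obstacle there is that minimal fragments may overlap, which cannot happen in the independence free graphs of [12]. They may overlap in our problem too, and the main new step is a counting argument which controls these overlaps.

We now introduce the conditions. Write $r(X)=\sum_{v\in X}r(v)$, and use the same convention for other vectors. Let $d(v)$ be the degree of $v$, with loops counted twice. Let $d(A,B)$ be the number of edges between disjoint sets $A$ and $B$.

We call $G$ *reduced* if there are at most $r(u)r(v)$ edges between any two vertices $u,v$, and at most $\binom{r(v)}2$ loops at each $v$. The *reduction* of $G$ is obtained by deleting the edges in excess of these bounds. Loops and parallel edges in a detachment do not affect its vertex connectivity. Hence $G$ has a $k$-connected $r$-detachment if and only if its reduction has a simple one.

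Suppose that $G$ has a simple $k$-connected $r$-detachment $H$. For disjoint $A,B\subseteq V$ put
$$c(A,B)=d(A,B)+r(V-A-B).$$
We call $(A,B)$ a *proper pair* if both sets are non-empty. There are $k$ openly disjoint paths in $H$ from a piece of $A$ to a piece of $B$, so
$$c(A,B)\ge k\quad\text{for every proper pair }(A,B).\tag{1}$$
Every piece has degree at least $k$, so
$$d(v)\ge k\,r(v)\quad\text{for every }v\in V.\tag{2}$$

For disjoint $X,Y\subseteq V$, let $e_{G-Y}(X)$ be the number of edges of $G-Y$, including loops, with at least one end in $X$. Let $b(X\cup Y)$ be the number of components of $G-X-Y$. If $r(Y)=k-1$, then deleting the pieces of $Y$ leaves $H$ connected. It stays connected when, for each component of $G-X-Y$, we identify all pieces of its vertices. Counting edges gives
$$e_{G-Y}(X)\ge r(X)+b(X\cup Y)-1\quad\text{for all disjoint }X,Y\text{ with }r(Y)=k-1.\tag{3}$$

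**Theorem 1.1.** *Let $k\ge1$ and let $G$ be a reduced graph with $r(V)\ge k+1$. Then $G$ has a $k$-connected $r$-detachment if and only if (1), (2) and (3) hold. In that case it has a simple one in which the degrees of any two pieces of the same vertex differ by at most one.*

In Section 3 we prove sufficiency when the pieces of each vertex form a clique. In Section 4 we determine when the edges at two vertices can be rearranged to give a $k$-connected graph. In Section 5 we combine these results: we add loops to $G$ until Section 3 applies, and then remove them one at a time. Section 6 contains the algorithm, the hardness result and the corollaries.

## 2 Preliminaries

When no function $r$ is specified for a graph, we take $r\equiv1$ in the definition of $c$. By Menger's theorem, a simple graph with at least $k+1$ vertices is $k$-connected if and only if it satisfies (1). We write $N(Z)$ for the set of vertices outside $Z$ with a neighbour in $Z$.

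### 2.1 Submodularity and disjoint paths

The following standard inequality holds for all pairs of disjoint sets, empty sets included:
$$c(A,B)+c(A',B')\ge c(A\cap A',B\cup B')+c(A\cup A',B\cap B').\tag{4}$$
Indeed, each vertex contributes equally to the two sides, and each edge contributes at least as much to the left as to the right.

A function $p$ on the non-empty subsets of a finite set $W$ is *intersecting supermodular* if $p(B)+p(B')\le p(B\cap B')+p(B\cup B')$ whenever $B\cap B'\ne\emptyset$. Increasing $p(W)$ preserves this property. We shall use three classical theorems.

**Theorem 2.1.** [5, 7] *Let $p,p'$ be integer-valued intersecting supermodular functions on $W$.*

*(a) Let $m,l,u$ be integer vectors on $W$. If the system*
$$l\le\alpha\le u,\qquad \alpha(B)\ge p(B),\quad (m-\alpha)(B)\ge p'(B)\quad(\emptyset\ne B\subseteq W)$$
*has a real solution, then its solutions form an integral polytope.*

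*(b) If some set $N\subseteq W$ satisfies $|N\cap B|\ge p(B)$ for all non-empty $B$, then the sets with this property are the spanning sets of a matroid.*

**Theorem 2.2.** [4] *If $J,J'$ are bases of a matroid and $a\in J-J'$, then there is a $b\in J'-J$ such that $J-a+b$ and $J'-b+a$ are both bases.*

**Theorem 2.3.** [8] *Let $T$ be a set of vertices in a graph $H$. The maximum number of vertex-disjoint paths, each joining two distinct vertices of $T$, equals*
$$\min_{U\subseteq V(H)}\Big(|U|+\sum_C\lfloor|C\cap T|/2\rfloor\Big),$$
*where $C$ ranges over the components of $H-U$.*

### 2.2 Moving an edge

The uncrossing step in the next proof is of the kind used by Mader [16] for critical edges.

**Lemma 2.4.** *Let $H$ be a simple $k$-connected graph and let $d(x)>d(y)$. Then $x$ has a neighbour $b\notin N(y)\cup\{y\}$ such that $H-xb+yb$ is $k$-connected.*

*Proof.* Note that $d(x)\ge k+1$. Let $D=N(x)-N(y)-y$, and suppose that no $b\in D$ will do. Then for each $b\in D$ there is a proper pair $(A_b,B_b)$ with the following properties: $c(A_b,B_b)=k$, $x\in A_b$, $b\in B_b$, $y\notin A_b$, the only edge between the two sets is $xb$, and both sets induce connected subgraphs.

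We claim that the sets $B_b$ are pairwise disjoint. Suppose that $B_b\cap B_{b'}\ne\emptyset$, and put $A=A_b\cap A_{b'}$ and $B=B_b\cup B_{b'}$. By (4) we have $c(A,B)\le k$. The edges between $A$ and $B$ are $xb$ and $xb'$, so $S=V(H)-A-B$ has at most $k-2$ vertices. If $A=\{x\}$ then $d(x)\le k$. Otherwise $S+x$ is a vertex cut of size less than $k$. Both are impossible.

If $y\notin B_b$, then $y$ has a neighbour in $B_b$, since otherwise $c(A_b+y,B_b)=k-1$. So there is an $xy$-path whose interior lies in $B_b$. No $B_b$ contains a common neighbour of $x$ and $y$. We thus obtain openly disjoint $xy$-paths, one starting with each edge at $x$, except possibly for a single edge $xb_0$ with $y\in B_{b_0}$.

If there is no exception, then $d(y)\ge d(x)$. If there is one, then $H-xb_0$ has $k$ openly disjoint $xy$-paths, although the $k-1$ vertices outside $A_{b_0}\cup B_{b_0}$ separate $x$ from $y$ in this graph. Either way we have a contradiction. □

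## 3 Full Graphs

A reduced graph is *full* if each vertex $v$ has exactly $\binom{r(v)}2$ loops. We detach a full graph one piece at a time, by rounding the fractional solution which gives the new piece an equal share of every edge. This general method goes back to Baranyai [2] and Hilton [10].

Throughout this section $G$ is full, satisfies (1) and (2), and has $r(V)\ge k+1$. Fix a vertex $v$ with $\rho=r(v)\ge2$, and suppose that $W=V-v$ is non-empty. Let $m(u)$ be the number of edges from $v$ to $u\in W$. For non-empty $B\subseteq W$ put
$$h(B)=\min_{A\subseteq W-B}c_{G-v}(A,B)=\sum_{u\in W-B}\min\{r(u),d(u,B)\},$$
where $A$ may be empty. Then $h(W)=0$, and $-h$ is intersecting supermodular by (4).

Let $\alpha,\beta$ be non-negative integer vectors with $\alpha+\beta=m$. We construct $G(\alpha)$ by replacing $v$ with two vertices $v',v''$, where $r(v')=1$ and $r(v'')=\rho-1$. Each $u\in W$ is joined to $v'$ by $\alpha(u)$ edges and to $v''$ by $\beta(u)$ edges. The loops at $v$ become $\rho-1$ edges $v'v''$ and $\binom{\rho-1}2$ loops at $v''$. Every detachment of $G(\alpha)$ is a detachment of $G$. Consider the conditions
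$$\alpha(B)\ge k-\rho+1-h(B),\qquad \beta(B)\ge k-1-h(B)\qquad(\emptyset\ne B\subseteq W),\tag{5}$$
$$\beta(W)\ge(\rho-1)(k-\rho+1),\qquad 0\le\alpha\le r,\qquad 0\le\beta\le(\rho-1)r.\tag{6}$$

**Lemma 3.1.** *If (5) and (6) hold, then $G(\alpha)$ is full and satisfies (1) and (2).*

*Proof.* Fullness follows from (6). We have $d(v')=\alpha(W)+\rho-1\ge k$ and $d(v'')=\beta(W)+(\rho-1)^2\ge k(\rho-1)$, which gives (2).

If $v'$ and $v''$ lie in the same member of a proper pair, or both lie outside it, then (1) is inherited from $G$. Up to symmetry, the remaining pairs have one of three forms, with $A,B\subseteq W$:
$$\begin{aligned}
c(A+v',B)&=c_{G-v}(A,B)+\alpha(B)+\rho-1,\\
c(A+v'',B)&=c_{G-v}(A,B)+\beta(B)+1,\\
c(A+v'',B+v')&=c_{G-v}(A,B)+\beta(B)+\alpha(A)+\rho-1.
\end{aligned}$$
In the first two forms $B\ne\emptyset$, and (5) applies. In the third we apply (5) to $\beta(B)$ if $B\ne\emptyset$, and to $\alpha(A)$ if $A\ne\emptyset$. If both sets are empty, the value is $r(V)-1\ge k$. □

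**Lemma 3.2.** *There are integer vectors $\alpha,\beta$ with $\alpha+\beta=m$ which satisfy (5) and (6).*

*Proof.* By Theorem 2.1(a), it suffices to check the vectors $\alpha=m/\rho$ and $\beta=(\rho-1)m/\rho$. Since $G$ is reduced, $m\le\rho r$. By (2), $m(W)\ge\rho(k-\rho+1)$. These two inequalities give (6).

Let $B\ne\emptyset$, let $A$ attain $h(B)$, and put $\delta=k-h(B)$. For (5) we need
$$m(B)/\rho\ge\delta-\rho+1\qquad\text{and}\qquad(\rho-1)m(B)/\rho\ge\delta-1.$$
Applying (1) to $(A+v,B)$ gives $m(B)\ge\delta$. Together with $m(B)\ge0$, this implies both inequalities when $\delta\le\rho$.

Suppose that $\delta>\rho$. Then $A=\emptyset$, since otherwise $(A,B)$ violates (1). Hence $h(B)=r(W-B)$ and
$$m(B)\ge m(W)-\rho\, r(W-B)\ge\rho(\delta-\rho+1).$$
This is the first inequality. It implies the second, because
$$(\rho-1)(\delta-\rho+1)-(\delta-1)=(\rho-2)(\delta-\rho)\ge0.\qquad\square$$

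**Theorem 3.3.** *Every full graph with $r(V)\ge k+1$ which satisfies (1) and (2) has a simple $k$-connected $r$-detachment.*

*Proof.* If $|V|=1$, take a complete graph. Otherwise apply Lemmas 3.1 and 3.2 until $r\equiv1$. The resulting graph is simple and satisfies (1). □

## 4 Rearranging the Edges at Two Vertices

In this section $H$ is a simple graph with at least $k+1$ vertices, and $x,y$ are two of its vertices. Put $H_0=H-x-y$ and $W=V(H_0)$. For $u\in W$, let $m(u)\in\{0,1,2\}$ be the number of edges from $u$ to $\{x,y\}$.

A *rearrangement at $x,y$* is a simple graph obtained from $H$ by redistributing these edges between $x$ and $y$. The edge $xy$ is kept if it is present. If $x,y$ are pieces of the same vertex in a detachment of $G$, then every rearrangement is again a detachment of $G$.

A *barrier* for non-adjacent vertices $x,y$ is a set $U\subseteq W$ of size $k-1$ such that $m(C)\le1$ for every component $C$ of $H_0-U$. Adjacent vertices have no barrier. A barrier remains a barrier in every rearrangement, and it separates $x$ from $y$.

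### 4.1 Pairs without a barrier

**Theorem 4.1.** *Suppose that*

*(a) $d(x)+d(y)\ge2k$, and*

*(b) $c(A,B)\ge k$ for every proper pair with $\{x,y\}\subseteq A$ or $\{x,y\}\cap(A\cup B)=\emptyset$.*

*Then either $x,y$ have a barrier, or some rearrangement at $x,y$ is $k$-connected.*

*Proof.* If $x$ and $y$ are adjacent, identify them into one vertex with $r=2$, and put $r=1$ elsewhere. The resulting graph is full. It satisfies (1) and (2) by (a) and (b), so Theorem 3.3 applies.

Suppose, then, that $x,y$ are non-adjacent and have no barrier. In this proof $N$ refers to $H_0$, and $Z^*=W-Z-N(Z)$. By (b),
$$\text{every vertex cut of }H_0\text{ has at least }k-2\text{ vertices},\tag{7}$$
$$m(Z)+|N(Z)|\ge k\quad\text{for every non-empty }Z\subseteq W.\tag{8}$$
Call the edges from $\{x,y\}$ to $W$ *terminals*, and call the end of a terminal in $W$ its *foot*. By (a) there are at least $2k$ terminals, and so $|W|\ge k$.

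We first find $k$ disjoint paths in $H_0$, each joining the feet of two distinct terminals. A vertex $u$ with $m(u)=2$ counts as such a path. Attach a new pendant vertex to the foot of each terminal, and apply Theorem 2.3 with $T$ the set of new vertices. Replacing a new vertex of $U$ by its neighbour does not increase the expression to be minimised. It is therefore enough to show that, for all $U\subseteq W$,
$$|U|+\sum_C\lfloor m(C)/2\rfloor\ge k,$$
where $C$ ranges over the components of $H_0-U$.

This is trivial for $|U|\ge k$. It holds for $|U|=k-1$ because $U$ is not a barrier. Let $|U|\le k-2$. If $H_0-U$ is connected, its only component has $m(C)\ge2k-2|U|$. Otherwise $|U|=k-2$ by (7), and there are at least two components, each with $m(C)\ge2$ by (8). Thus the paths exist.

If a vertex $u$ with $m(u)=2$ is not itself one of the paths, add it as a one-vertex path and discard the path through $u$, if there is one. In this way we obtain a family $\mathcal P$ of at least $k$ disjoint paths which includes every such $u$ as a one-vertex path.

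A *fragment* is a non-empty set $Z\subseteq W$ with $|N(Z)|=k-2$ and $Z^*\ne\emptyset$. A *core* is an inclusionwise minimal fragment. A core is *open* if every path of $\mathcal P$ has an end outside it.

**Claim 4.2.** *Let $u$ be the foot of a terminal, and let $Z_1,\dots,Z_j$ be the open cores containing $u$. Then $m(Z_i)\ge2j$ for each $i$.*

*Proof.* For $j=1$ this follows from (8). Let $j\ge2$. By symmetry it suffices to consider $Z_1$.

The sets $Z_i^*$ are pairwise disjoint. Indeed, if $Z_i^*\cap Z_l^*\ne\emptyset$, then (4) applied to $(Z_i,Z_i^*)$ and $(Z_l,Z_l^*)$, together with (7), shows that $Z_i\cap Z_l$ is a fragment. This contradicts minimality.

Let $I=\bigcap_iZ_i$. This is a non-empty proper subset of a core, so $|N(I)|\ge k-1$. No $Z_i^*$ meets $N(I)$, and hence $|W-I|\ge k-1+\sum_i|Z_i^*|$. Put $W_i=W-Z_i$. Then $|W_i|=k-2+|Z_i^*|$ and $\bigcup_iW_i=W-I$. It follows that
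$$\sum_i|W_i|-\Big|\bigcup_iW_i\Big|\le j(k-2)-(k-1)=(j-1)k-(2j-1).\tag{9}$$

A vertex which lies in exactly $\mu$ of the sets $W_i$ contributes $\max\{\mu-1,0\}$ to the left side of (9). Let $P\in\mathcal P$. Each $W_i$ contains an end of $P$, so the ends of $P$ contribute at least $j-2$. In the following cases they contribute at least $j-1$.

- If $P$ has only one vertex, or has an end in $I$, then some end of $P$ lies in all the $W_i$.
- If $P$ has two distinct ends, both outside $Z_1$, then their values of $\mu$ add up to at least $j+1$.

Every other path has an end in $Z_1-I$. Since $|\mathcal P|\ge k$, (9) shows that at least $2j-1$ paths have an end in $Z_1-I$. Counting also the terminal at $u\in I$, we get $m(Z_1)\ge2j$. □

Let each terminal whose foot lies in an open core divide one unit equally among the open cores containing its foot. By the claim, an open core $Z$ receives at least $2/m(Z)$ from each of its $m(Z)$ terminals. Hence any $q$ open cores together contain the feet of at least $2q$ terminals. By Hall's theorem we can assign to each open core two terminals with feet in it, using no terminal twice.

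These pairs form a matching on the set of terminals. The paths of $\mathcal P$ define a second matching. The union of two matchings is bipartite, so we can attach the terminals to $x$ and $y$ in such a way that every pair of either matching is divided between them. The resulting graph $H'$ is simple, by the choice of $\mathcal P$. It has $k$ openly disjoint $xy$-paths. Every core, and hence every fragment, contains a neighbour of $x$ and a neighbour of $y$.

Suppose that $S$ is a vertex cut of $H'$ with $|S|\le k-1$. By (7), $S$ does not contain both $x$ and $y$. If it contains neither, then $x$ and $y$ lie in the same component of $H'-S$, and any other component violates (8). So we may assume that $y\in S$ and $x\notin S$. Let $Z$ be a component of $H'-S$ not containing $x$. Then $|N(Z)|\le k-2$. Since $x$ has at least $k$ neighbours in $W$ and none in $Z$, we have $Z^*\ne\emptyset$. So $Z$ is a fragment with no neighbour of $x$, a contradiction. □

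### 4.2 Pairs with a barrier

We say that $H$ is *nearly $k$-connected with cut $U$* if it has minimum degree at least $k$, $|U|=k-1$, $H-U$ has exactly two components, and $U$ is the only vertex cut of size less than $k$. Adding any edge between the two components then makes $H$ $k$-connected.

**Lemma 4.3.** *Suppose that $H$ has minimum degree at least $k$, $U$ is a barrier for $x,y$, and $H+xy$ is $k$-connected. Then $H$ is nearly $k$-connected with cut $U$.*

*Proof.* Call the components of $H_0-U$ *branches*. Since $H+xy$ is $k$-connected, each branch has exactly one edge to $\{x,y\}$, and every vertex of $U$ has a neighbour in every branch. Thus $H-U$ has exactly two components. Let $n_x$ and $n_y$ be the numbers of branches attached to $x$ and to $y$.

Let $S$ be a vertex cut of $H$ with $|S|<k$. Since $H+xy$ is $k$-connected, $|S|=k-1$ and $H-S$ has exactly two components, $A\ni x$ and $B\ni y$. Hence $|S-U|=|U\cap A|+|U\cap B|$. The vertex $x$ has degree at least $k$ and no neighbour in $B$, so $n_x>|U\cap B|$. Similarly $n_y>|U\cap A|$.

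If $U\cap B\ne\emptyset$, then $S$ meets every branch attached to $x$. If $U\cap A\ne\emptyset$, then $S$ meets every branch attached to $y$. So if either intersection is non-empty, $|S-U|>|U\cap A|+|U\cap B|$, a contradiction. Hence $S=U$. □

**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, let $a,a'\notin U$ be distinct neighbours of $x$. Then some rearrangement at $x,y$ is nearly $k$-connected with cut $U$ and contains the edges $ya$ and $xa'$.*

*Proof.* Identify $x$ and $y$ in $H+xy$, and define $h$ as in Section 3, with $\rho=2$. Put $p(B)=k-1-h(B)$ for $\emptyset\ne B\subsetneq W$, and put $p(W)=k$. Let $N_x,N_y$ be the neighbourhoods of $x,y$ in $H$. Since $H+xy$ is $k$-connected and $d_H(x),d_H(y)\ge k$, both sets meet every non-empty $B$ in at least $p(B)$ vertices. They are therefore spanning sets of the matroid given by Theorem 2.1(b). Note that $a\notin N_y$.

If $N_x-a$ is spanning, use $N_x-a$ and $N_y+a$ as the new neighbourhoods. Otherwise choose bases $J\subseteq N_x$ and $J'\subseteq N_y$. Then $a\in J$, and Theorem 2.2 gives an element $b\in J'$. We have $b\notin N_x$, because $N_x-a$ is not spanning. Use $N_x-a+b$ and $N_y-b+a$ as the new neighbourhoods.

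In both cases the new neighbourhoods are spanning. So the rearrangement $H'$ has minimum degree at least $k$, and $H'+xy$ is $k$-connected by Lemma 3.1. Now apply Lemma 4.3 to $H'$. □

**Lemma 4.5.** *Let $H$ be nearly $k$-connected with cut $U$. If $x\in U$ and $y\notin U$, then some rearrangement at $x,y$ is $k$-connected.*

*Proof.* We apply Theorem 4.1. Condition (a) is clear. A barrier would be a vertex cut of size $k-1$ avoiding $x$, so there is none. For (b) it suffices to show that $V(H)-A-B=U$ for every proper pair with $c(A,B)<k$.

Put $S=V(H)-A-B$. If every vertex of $A$ had a neighbour in $B$, then each $a\in A$ would satisfy
$$d(a)\le|A|-1+|S|+d(a,B)\le c(A,B)<k.$$
So some vertex of $A$ has no neighbour in $B$. Similarly, some vertex of $B$ has no neighbour in $A$. Hence $S\cup(A\cap N(B))$ and $S\cup(B\cap N(A))$ are vertex cuts of size less than $k$. Both equal $U$, and so $S=U$. □

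## 5 Removing Loops

**Lemma 5.1.** *Let $G$ be a reduced graph satisfying (2). Suppose that the graph obtained by adding a loop at $v$ has a simple $k$-connected $r$-detachment. Then either $G$ has a simple $k$-connected $r$-detachment, or $G$ violates (3).*

*Proof.* Suppose that $G$ has no such detachment. Let $H^+$ be the given detachment, and let $v_1v_2$ be an edge of $H^+$ between two pieces of $v$.

The degrees of the pieces of $v$ add up to at least $kr(v)+2$. So if $d(v_1)=k$, then either $d(v_2)\ge k+2$ or some third piece of $v$ has degree at least $k+1$. By Lemma 2.4 we can move an edge other than $v_1v_2$ from that piece to $v_1$. Treating $v_2$ in the same way, we may assume that $d(v_1),d(v_2)\ge k+1$.

Now $H=H^+-v_1v_2$ is a simple detachment of $G$ with minimum degree at least $k$. Conditions (a) and (b) of Theorem 4.1 hold for $v_1,v_2$, so these vertices have a barrier $U$. By Lemma 4.3, $H$ is nearly $k$-connected with cut $U$. By Lemma 4.5, no vertex of $G$ has pieces both inside and outside $U$. Hence $U$ is the set of pieces of some $Y\subseteq V$ with $r(Y)=k-1$.

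Call a simple detachment of $G$ a *state* if it is nearly $k$-connected with cut $U$. A vertex of $G$ is *split* in a state $L$ if it has pieces in both components of $L-U$. If $x,y$ are pieces of one vertex in different components, then $L+xy$ is $k$-connected. Theorem 4.1 gives a barrier for $x,y$, and this barrier must be $U$. In particular,
$$\text{no piece of a split vertex lies on a cycle of }L-U.\tag{10}$$
We may also apply Lemma 4.4 to $x,y$ and obtain another state. We call this a *move* at their vertex. A move changes only edges incident with $x$ and $y$. Since $U$ is a barrier for $x,y$ before and after the move, the cycles of $L-U$ do not change.

We grow a set $X\subseteq V-Y$ with the following property:

> For each $w\in X$, a state in which $w$ is split can be reached from $H$ by fewer than $|X|$ moves, all at vertices of $X$.

We start with $X=\{v\}$. Let $\widehat X$ denote the set of pieces of $X$. Suppose that some $z\in V-X-Y$ has pieces $z_1,z_2$ in different components of $H-U-\widehat X$. We show that $z$ can be added to $X$.

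This is clear if $z$ is split in $H$. Otherwise let $P$ be a $z_1z_2$-path in $H-U$. It contains a piece of some $w\in X$. Follow the sequence of moves belonging to $w$, and stop at the first state $L$ in which some vertex of $X$ with a piece on $P$ is split. Each earlier move was made at a vertex with no piece on $P$, so $P$ is still a path of $L-U$.

Let $x$ be a piece on $P$ of this split vertex, and let $y$ be one of its pieces in the other component. The vertex $x$ is an inner vertex of $P$; let $a,a'$ be its neighbours on $P$. The move given by Lemma 4.4 attaches one part of $P-x$ to $y$ and leaves the other attached to $x$. It therefore splits $z$, as required.

When $X$ can no longer be enlarged, the pieces of each vertex of $V-X-Y$ lie in a single component of $H-U-\widehat X$. This graph thus has exactly $b(X\cup Y)$ components. By (10), and because moves preserve cycles, no vertex of $\widehat X$ lies on a cycle of $H-U$. So contracting these components turns $H-U$ into a forest with two components. The forest has $r(X)+b(X\cup Y)$ vertices and $e_{G-Y}(X)$ edges. Hence
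$$e_{G-Y}(X)=r(X)+b(X\cup Y)-2,$$
which violates (3). □

*Proof of Theorem 1.1.* Necessity was shown in Section 1. Suppose that (1), (2) and (3) hold. These conditions are preserved by adding loops. Add loops until the graph is full, apply Theorem 3.3, and then remove the added loops one at a time by Lemma 5.1. This gives a simple $k$-connected $r$-detachment of $G$.

If two pieces of one vertex have degrees differing by at least two, apply Lemma 2.4 to them. This decreases the sum of the squared degrees, so repeating it proves the last assertion. □

## 6 Algorithmic aspects and corollaries

**Theorem 6.1.** *There is a polynomial algorithm which, given $G$, $r$ and $k$ with $r(V)\ge k+1$, finds either a $k$-connected $r$-detachment of $G$ or a violation of (1), (2) or (3) in its reduction.*

*Proof.* Reduce $G$, test (2) directly, and test (1) by maximum flows with vertex capacities $r$. If (2) holds then $r(V)\le2|E|$, so all the graphs below have polynomial size.

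Make the graph full. The function $h$ is explicit, so the inequalities (5) can be separated by submodular function minimisation. An integer solution of (5) and (6) can therefore be found in polynomial time [9]. This implements Theorem 3.3.

Next we remove the added loops. The changes required by Lemmas 2.4 and 4.4 involve at most two edges, so we can try all possibilities. In Theorem 4.1, Gallai's reduction to matching [8] yields the paths or a barrier. A core $Z$ is the smallest side containing $u$ of a minimum $uw$-cut, for any $u\in Z$ and $w\in Z^*$. So all cores can be found by maximum flows, and their terminals can then be assigned by bipartite matching. In Lemma 5.1 the set $X$ grows at most $|V|$ times, and we store fewer than $|V|$ moves for each of its members.

If a loop cannot be removed, we obtain a violation of (3). It remains a violation when the other added loops are deleted. If all added loops are removed, we restore the edges lost in the reduction. □

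By always placing a restored edge end on a piece of smallest degree, we can keep the degrees within each vertex as equal as possible, even when $G$ is not reduced.

### 6.1 Prescribed degrees

The results of [17] and [11] allow the degree of every piece to be prescribed. For general $k$ this is too much to ask.

**Theorem 6.2.** *Given $G$, $r$, $k$ and a degree for each piece, it is NP-complete to decide whether there is a $k$-connected $r$-detachment with these degrees. This holds even if $r\le2$. Here $k$ is part of the input, and the detachment may have parallel edges.*

*Proof.* Membership in NP is clear. Let $\Gamma$ be a bipartite graph with classes $R$ and $Q=\{q_1,\dots,q_n\}$, where $|R|=n-1\ge2$. It is NP-complete to decide whether $\Gamma$ has a Hamilton path from $q_1$ to $q_n$. This follows from the bipartite Hamilton cycle problem [14] by duplicating a vertex. Put $\gamma_1=\gamma_n=1$, and $\gamma_j=2$ otherwise. We may assume that $d_\Gamma(q_j)\ge\gamma_j$.

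Construct $G$ on $R\cup Q\cup W$, where $W$ is a set of $2n-1$ new vertices, as follows.

- Make $R$ a clique.
- Join $u\in R$ to $q_j$ by two edges if $uq_j\in E(\Gamma)$, and by one edge otherwise.
- Join each vertex of $W$ to each $q_j$ by two edges.

Each $q_j$ has two pieces $s_j,t_j$, and every other vertex has one. The piece $s_j$ is to have degree $2n-1+\gamma_j$, and $t_j$ takes the remaining edges. Put $k=2n$.

Let $H$ be a $k$-connected detachment with these degrees. Each vertex of $W$ has degree $k$, so it is adjacent to all $2n$ pieces of $Q$. Hence $s_j$ has $\gamma_j$ edges to $R$, which makes $2n-2$ such edges in all. Each vertex of $R$ needs $n+2$ neighbours among the pieces of $Q$. So it is adjacent to exactly two of the $s_j$ and to all of the $t_j$.

The edges between $R$ and the $s_j$ therefore define a spanning subgraph of $\Gamma$, consisting of a $q_1q_n$-path and some cycles. Suppose that there is a cycle, and let $A$ be its set of vertices in $R$. Then in $H$ we have $|N(A)|=(n-1-|A|)+n+|A|=k-1$, and $N(A)$ separates $A$ from $W$. So there is no cycle, and the path is Hamiltonian.

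Conversely, take a Hamilton path from $q_1$ to $q_n$. Join $s_j$ to $W$ and to the neighbours of $q_j$ on the path, and give all remaining edges at $q_j$ to $t_j$. Let $S$ be a set of at most $2n-1$ vertices. If $W\subseteq S$ then $S=W$, and the rest of the graph is connected. Otherwise the vertices of $W$ and the pieces of $Q$ which lie outside $S$ induce a connected graph. The clique $A=R-S$, if non-empty, has at least $n+|A|+1$ neighbours among the pieces of $Q$, and at most $n+|A|$ of these belong to $S$. So $S$ is not a cut. □

### 6.2 Corollaries

Theorem 1.1 has a recursive form, which extends the conditions given for $k=2$ in [11].

**Corollary 6.3.** *Let $k\ge2$ and $r(V)\ge k+1$, and suppose that each vertex $v$ has at most $\binom{r(v)}2$ loops. Then $G$ has a $k$-connected $r$-detachment if and only if*

*(a) $G$ is $k$-edge-connected,*

*(b) $d(v)\ge kr(v)$ for all $v$, and*

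*(c) $G-y$ has a $(k-r(y))$-connected $r$-detachment for each $y$ with $r(y)<k$.*

*Proof.* Necessity is clear. For sufficiency we verify (1), (2) and (3) in the reduction of $G$. Condition (c) gives (3). It also gives (1) whenever $A\cup B\ne V$.

Let $A\cup B=V$. If the reduction deletes no edge between $A$ and $B$, use (a). Otherwise some $u\in A$ and $v\in B$ are joined by $r(u)r(v)$ edges. If $V=\{u,v\}$, then $c(A,B)\ge r(u)+r(v)-1\ge k$. If not, we may assume that $A\ne\{u\}$, and then $c(A,B)\ge c(A-u,B)\ge k$.

If no edge at $v$ is deleted, (2) follows from (b). Otherwise $v$ has $r(v)r(y)$ edges to some $y\ne v$. This is enough if $r(y)\ge k$. If $r(y)<k$, then (c) shows that $v$ has degree at least $(k-r(y))r(v)$ in the reduction of $G-y$, and (2) follows. □

The bound on loops is needed. Take $k=3$, $r(v)=2$ and $r(y)=4$, with three edges $vy$, two loops at $v$ and six loops at $y$. Conditions (a)–(c) hold, but in every detachment some piece of $v$ has at most two neighbours.

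When $r(v)\ge k$ for all $v$, condition (c) is vacuous. In this case Corollary 6.3 shows that the obvious conditions for a $k$-edge-connected detachment already give a $k$-connected one.

A *joint degree matrix* prescribes the number of vertices of each degree, and the number of edges within and between the degree classes. Its connected realisations were characterised in [1]. Let $G$ have one vertex for each class, with $r(v)$ the size of the class. Then $r(v)$ divides $d(v)$, so the pieces given by Theorem 1.1 have exactly the required degrees.

**Corollary 6.4.** *A joint degree matrix has a simple $k$-connected realisation if and only if the associated graph is reduced, has $r(V)\ge k+1$, and satisfies (1), (2) and (3).* □

Finally we return to augmentation. Two vertices $u,w$ of a simple graph are *twins* if $N(u)-w=N(w)-u$. This is an equivalence relation. Each class is a clique or an independent set, and any two classes are joined either completely or not at all.

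**Corollary 6.5.** *Let $F$ be a simple graph with $n\ge k+1$ vertices and $\nu$ twin classes. A smallest set of new edges which makes $F$ $k$-connected can be found in time $g(\nu)\,n^{O(1)}$, where neither $g$ nor the exponent depends on $k$.*

*Proof.* Identify each twin class into one vertex, keeping all edges, and let $r$ record the class sizes. Let $G$ be any reduced graph obtained from this graph by adding edges. Every simple $r$-detachment of $G$ contains $F$. Conversely, every simple supergraph of $F$ on the same vertices arises in this way. So we must minimise $|E(G)|$ subject to (1), (2) and (3).

Conditions (1) and (2) are linear in the edge multiplicities. We replace (3) by the following linear conditions. For all disjoint $X,Y$ with $r(Y)=k-1$, and every partition $\mathcal Q$ of $V-X-Y$, at least $r(X)+|\mathcal Q|-1$ edges of $G-Y$ meet $X$ or join different members of $\mathcal Q$. These conditions imply (3), and they are necessary by the argument which gave (3).

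We obtain an integer program with $\binom{\nu+1}2$ variables, whose number of constraints is bounded in terms of $\nu$. We solve it by Lenstra's algorithm [15], and construct a simple $k$-connected detachment as in Theorem 6.1. □

Theorem 6.2 leaves open the complexity of the problem with prescribed degrees when $k\ge3$ is fixed.
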